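# Universal Distributed Tracking for Discrete-Time Nonlinear Networks Is Convex When Communication Keeps Pace with the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives necessary and sufficient convex conditions for distributed tracking of all trajectories of a discrete-time nonlinear network. The controllers use state feedback with memory. Communication must keep pace with the physical coupling, as it does when every physical link is a communication link and nodes relay messages. The optimal tracking gain then equals the value of an infinite-dimensional convex problem posed on the differential dynamics, and no separable metric is needed. Exponential tracking of state and input is equivalent to pointwise linear matrix inequalities over some finite horizon. The condition on communication is sharp.

When disturbances act on every state, the problem with horizon $T$ determines the reciprocal of the optimal $\ell^p$ gain to within $2/(T+1)$. If the Jacobian can also be finitely quantized, finite convex programs approximate this reciprocal to any accuracy. For $p=1$ on bounded-degree networks with uniformly quantizable nodes, they split into local programs whose size is independent of the network's. In contrast, no algorithm can approximate the optimal $\ell^\infty$ gain about a single equilibrium for quantizable plants.

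## I. Introduction

Power grids, vehicle platoons and production lines are run by many local controllers, each of which hears from only a few others. Their dynamics are nonlinear, and their targets change during operation. A design method for such systems should respect the communication network, give global guarantees, and reduce to convex optimization.

For linear systems there is a mature theory. Decentralized problems are non-convex in general [2], but become convex under partial nestedness [3] or quadratic invariance [4]. Roughly speaking, these properties hold when messages travel as fast as physical effects [5], [6]. System level synthesis describes the achievable closed-loop responses by affine constraints, and often splits the design into local problems [7], [8].

Nonlinear extensions of this theory describe the controllers but do not give an exact convex design. Information structures preserved by nonlinear feedback were studied in [9]. Ho [10] characterized the achievable closed-loop maps by an operator equation that is nonlinear in its unknown. Subsequent methods use polynomial structure [11], learning [12], or bounds on linearization errors [13]. Other work establishes spatial decay of optimal responses for linear or decoupled dynamics [14]–[16]. There the communication radius is taken large enough, rather than prescribed.

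A second approach starts from contraction analysis [17]. A control contraction metric (CCM) is found by convex optimization, and gives a controller that tracks every trajectory [18], with a bound on the disturbance gain if desired [19]. Stein Shiromoto, Revay and Manchester [1] made this design distributed by requiring the metric to be *separable*. Separability keeps the structured search convex, and it lets each node compute its own part of a geodesic. It is known to be lossless for some monotone systems [1], [21], and [1] leaves open how restrictive it is in general.

We show that in discrete time, when communication keeps pace with the dynamics, convexity and distributed computation can both be had with no loss. The reason is that every trajectory is a target. A large tracking error can therefore be divided among a chain of nearby trajectories, each tracking the one before it. Each link of the chain sees only differential dynamics, and each node can compute the part of the chain that it needs.

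The contributions are as follows.

1. Under this condition on communication, the optimal distributed tracking gain of any $C^1$ network is the value of a convex problem (Theorem 1). Distributed exponential tracking of state and input is equivalent to pointwise linear matrix inequalities (LMIs) (Corollary 1).
2. The condition is also necessary for differential and nonlinear design to agree for all plants and norms (Theorem 2). Quadratic invariance is not enough (Proposition 2).
3. With disturbances on every state, finite horizons approximate the reciprocal of the optimal $\ell^p$ gain at a plant-independent rate (Theorem 3). For quantizable Jacobians this reciprocal is computable (Theorem 4). For $p=1$, bounded degrees and uniform quantization, it takes $O(N)$ programs of bounded size (Corollary 2).
4. For quantizable plants under the same condition on communication, the optimal $\ell^\infty$ gain for a *single* target cannot be approximated (Theorem 5).

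To our knowledge, Theorem 1 is the first exact convex solution of an information-constrained tracking problem for general nonlinear dynamics. Unlike [1], we work in discrete time and allow memory and relaying. We do not settle the question for static continuous-time feedback.

Several ingredients are borrowed. Integration of a differential controller along a path comes from [18]–[20], and is related to Graves's open mapping argument [23]. The link between incremental gains and linearizations is known in analysis [22]. Affine response constraints, residual correction and column-wise splitting come from system level synthesis [8], [10].

## II. Preliminaries and Problem Formulation

### A. Notation

Signals are indexed by $t=0,1,\dots$, on a finite or infinite horizon. The operator $P_t$ sets all values after time $t$ to zero. A *signal norm* has the form
$$\|s\|=\big\|(|s(t)|_t)_t\big\|_{\ell^p},\qquad 1\le p\le\infty,$$
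where each $|\cdot|_t$ is a norm. Thus $\|s\|=\sup_t\|P_ts\|$, possibly infinite. Disturbances and trajectories may carry different signal norms. We write $\|\cdot\|_p$ for the entrywise $\ell^p$ norm, and set $1/\infty=0$.

We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The limit $\lim_{\mathcal U}$ selects a limit point of every bounded sequence, and commutes with continuous functions. It is applied to signals entry by entry.

### B. Networked System Definition

There are $N$ nodes and a directed physical graph $\mathscr G_p$, whose edge set $\mathscr E_p$ contains all self-loops. Node $i$ has state $x_i\in\mathbb R^{n_i}$ and input $u_i\in\mathbb R^{m_i}$, where $m_i=0$ is allowed. Put $n=\sum_in_i$, and let $\breve x_i$ stack the $x_j$ with $(j,i)\in\mathscr E_p$. The dynamics are
$$x_i(t+1)=f_i(\breve x_i(t),u_i(t))+w_i(t+1),\qquad x(0)=w(0),\tag{1}$$
with $f$ continuously differentiable. The initial condition is arbitrary. For $t\ge1$, $w_i(t)$ lies in a given subspace $D_i\subseteq\mathbb R^{n_i}$. The space of such disturbances is $\mathcal W$.

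Write $z=(x,u)$ and define
$$F(z)(0)=x(0),\qquad F(z)(t+1)=x(t+1)-f(z(t)).$$
Then (1) reads $F(z)=w$. The set of *trajectories* is $\mathcal Z=F^{-1}(\mathcal W)$. The trajectory produced by $w$ and $u$ is $S(w,u)$.

### C. Communication

Information from node $j$ reaches node $i$ with delay $\tau_{ij}\in\{0,1,\dots,\infty\}$. Nodes may relay what they know, so we assume throughout that
$$\tau_{ii}=0,\qquad \tau_{ik}\le\tau_{ij}+\tau_{jk}+1.\tag{2}$$

The main example is a communication graph $\mathscr G_c$ with one round of messages per sample. Each node sends its current state and target state, together with anything it knew at the previous sample. With $d_c$ the directed distance in $\mathscr G_c$,
$$\tau_{ij}=\max\{d_c(j,i)-1,\,0\}.\tag{3}$$

We call the slot occupied by $x_j(s)$ a *state event* $\mathsf x(j,s)$, and that occupied by $u_j(s)$ an *input event* $\mathsf u(j,s)$. Disturbances are attached to state events. The information set of node $i$ at time $t$ is
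$$I(i,t)=\{\mathsf x(j,s):s\le t-\tau_{ij}\}\cup\{\mathsf u(j,s):s<t-\tau_{ij}\}\cup\{\mathsf u(i,t)\}.$$

**Definition 1.** A controller is *admissible* if $u_i(t)$ is a function of the values on $I(i,t)$ of the state $x$ and the target $z^\star\in\mathcal Z$.

No regularity is required. As in [1], the target is shared over the same network as the state, and is not known in advance.

**Definition 2.** Communication *keeps pace* with the dynamics if
$$\tau_{ik}\le\tau_{ij}+1\qquad\text{for all }i\text{ and all }(k,j)\in\mathscr E_p.\tag{4}$$

For the delays (3), this holds whenever $\mathscr G_c$ contains $\mathscr G_p$.

### D. Problem Statement

Following [19], a controller has *universal gain* $\gamma>0$ if the closed-loop trajectory satisfies
$$\|z-z^\star\|\le\gamma\|w-w^\star\|\qquad\text{for all }z^\star\in\mathcal Z,\ w\in\mathcal W,\tag{5}$$
where $w^\star=F(z^\star)$.

**Problem 1.** Find an admissible controller with the least universal gain.

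An important case has $D_i=\{0\}$ and exponential weights. Then (5) becomes, in Euclidean norms,
$$|z(t)-z^\star(t)|\le Ce^{-\lambda t}|x(0)-x^\star(0)|,\qquad\lambda>0.\tag{6}$$
This is the universal exponential stabilization of [1], [18], with the input error bounded as well.

### E. Differential Dynamics

Along $z\in\mathcal Z$, let $J_t=[A_t\ \ B_t]=Df(z(t))$. The differential dynamics are
$$\delta_x(t+1)=A_t\delta_x(t)+B_t\delta_u(t)+v(t+1),\qquad\delta_x(0)=v(0),\tag{7}$$
with $v\in\mathcal W$. With $\delta=(\delta_x,\delta_u)$, they read $F'(z)\delta=v$. A *differential controller* is admissible if its input at $\mathsf u(i,t)$ is a function of $\delta_x$ and $z$ on $I(i,t)$. It need not be linear.

## III. Convex Design of Distributed Controllers

The *parents* of $\mathsf x(j,t+1)$ are $\mathsf u(j,t)$ and the events $\mathsf x(k,t)$ with $(k,j)\in\mathscr E_p$. The parents of $\mathsf u(i,t)$ are the other members of $I(i,t)$. The *past* ${\downarrow}a$ of an event $a$ consists of $a$ and all its ancestors.

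**Definition 3.** A map between signals is *adapted* if its value at each event $a$ depends only on the values of its arguments on ${\downarrow}a$.

Adapted maps are causal. They are closed under linear combinations, composition and pointwise limits. The maps $F$ and $S$ are adapted, and so are their differential counterparts.

**Lemma 1.** *If (4) holds, then ${\downarrow}\mathsf u(i,t)=I(i,t)$.*

*Proof.* We check that $I(i,t)$ contains the parents of its members. If $s<t-\tau_{ij}$, then (2) gives $s-\tau_{jk}\le t-\tau_{ik}$ for all $k$, so $I(j,s)\subseteq I(i,t)$. If $1\le s\le t-\tau_{ij}$, then $\mathsf u(j,s-1)\in I(i,t)$. Also, (4) gives $s-1\le t-\tau_{ik}$ for every $(k,j)\in\mathscr E_p$. ∎

**Lemma 2.** *Let $G(z,v)$ be adapted, with $v\in\mathcal W$, and suppose that for some $\theta\ne0$*
$$G(z,v)(t)=\theta v(t)+\text{a function of }z\text{ and }v(0),\dots,v(t-1).\tag{8}$$
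*Then on each past $I={\downarrow}a$, the values of $z$ and $G(z,v)$ determine those of $v$. If $D_i=\mathbb R^{n_i}$ for all $i$, then $G(z,\cdot)$ is a bijection with an adapted inverse.*

*Proof.* Suppose that $z=z'$ and $G(z,v)=G(z',v')$ on $I$. By adaptedness, we may replace $z'$ by $z$ and set $v,v'$ to zero outside $I$. If $v\neq v'$, consider the first time at which they differ. By (8), $G(z,v)$ and $G(z,v')$ then differ at an event of $I$, a contradiction. For the last claim, solve (8) recursively in $t$. ∎

**Theorem 1.** *Suppose that (4) holds. For any horizon, any signal norms and any $\gamma>0$, the following are equivalent.*

*(a) Some admissible controller for (1) has universal gain $\gamma$.*

*(b) Some admissible differential controller for (7) achieves $\|\delta\|\le\gamma\|v\|$ for all $z\in\mathcal Z$ and $v\in\mathcal W$.*

*(c) There is an adapted map $\Phi=(\Phi_x,\Phi_u)$ with*
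$$F'(z)\Phi(z,v)=v,\qquad\|\Phi(z,v)\|\le\gamma\|v\|\qquad\text{for all }z\in\mathcal Z,\ v\in\mathcal W.\tag{9}$$

*The pairs $(\Phi,\gamma)$ in (c) form a convex set. The infimum of $\gamma$ is attained when it is finite.*

*Proof.* Adapted maps form a vector space. The first constraint in (9) is affine in $\Phi$, and the second is convex in $(\Phi,\gamma)$. This proves convexity. Since $\Phi$ is causal, (9) also gives
$$\|P_t\Phi(z,v)\|\le\gamma\|P_tv\|.\tag{10}$$
Hence, if $(\Phi_\nu,\gamma_\nu)$ are feasible and $\gamma_\nu$ tends to the infimum, then $\lim_{\mathcal U}\Phi_\nu$ exists and attains it.

*(b) ⇔ (c).* The closed-loop map of an admissible differential controller is adapted, by induction over the events. Thus (b) implies (c).

Conversely, $\Phi_x$ has the form (8) with $\theta=1$. By Lemmas 1 and 2, the values of $z$ and $\Phi_x$ on $I(i,t)$ determine $v$ there, and hence determine $\Phi_u$ at $\mathsf u(i,t)$. Use this function as the feedback law, with value zero on data that never arise. The signal $\Phi(z,v)$ solves the closed-loop equations, which have only one solution.

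*(a) ⇒ (c).* Let $Z(z^\star,w)$ be the closed-loop trajectory, which is adapted by the same induction. For $\nu\in\mathbb N$ put
$$\Phi_\nu(z,v)=\nu\big(Z(z,F(z)+v/\nu)-z\big).$$
This map is adapted, and it satisfies (10) by (5) and causality. So $\Phi=\lim_{\mathcal U}\Phi_\nu$ exists, is adapted, and obeys the bound in (9). Moreover,
$$\nu\big(F(z+\Phi_\nu/\nu)-F(z)\big)=v.$$
Each entry of $F$ is a differentiable function of finitely many entries of $z$. Passing to the limit gives $F'(z)\Phi=v$.

*(c) ⇒ (a).* Given $z^\star$ and $w$, put $v=w-w^\star$. For each $\nu$, define a chain of trajectories by $z^0=z^\star$ and
$$u^{k+1}=u^k+\tfrac1\nu\Phi_u(z^k,v),\qquad z^{k+1}=S\big(w^\star+\tfrac{k+1}{\nu}v,\ u^{k+1}\big),\qquad 0\le k<\nu.$$
Each $z^k$ is an adapted function of $(z^\star,w)$, and $F(z^\nu)=w$.

Fix $t$. By (10), the arguments of $S$, truncated at $t$, move in steps of size $O(1/\nu)$. They stay in a ball independent of $k$ and $\nu$, on which the derivative of $P_tS$ is uniformly continuous. By (9), its value at step $k$ in the direction $(v,\Phi_u(z^k,v))$ is $P_t\Phi(z^k,v)$. Therefore, uniformly in $k$,
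$$P_t(z^{k+1}-z^k)=\tfrac1\nu P_t\Phi(z^k,v)+o(1/\nu).$$
Summing over $k$ gives $\|P_t(z^\nu-z^\star)\|\le\gamma\|P_tv\|+o(1)$.

It follows that $Z(z^\star,w)=\lim_{\mathcal U}z^\nu$ exists, is adapted, and satisfies $F(Z)=w$. The last estimate holds for every $t$, so $Z$ satisfies (5). Finally, the state component of $Z$ has the form (8) as a function of $w$. Lemmas 1 and 2 convert its input component into an admissible feedback law, exactly as in the first step. ∎

**Remark 1.** The closed-loop maps themselves solve the nonlinear equation $F(Z)=w$ of [10]. In (9), the argument of $F'$ is a free parameter that the unknown $\Phi$ does not affect. This is the source of convexity.

For stabilization, the responses can be taken linear in $v$. Let $D_i=\{0\}$ and fix $T\geq1$. Up to time $T$, the states of a trajectory are determined by $\xi=(x(0),u(0),\dots,u(T-1))$. Let $\Xi_T$ be the vector space of matrix functions $Y_0(\xi),\dots,Y_{T-1}(\xi)$ with two properties:

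- block $(i,j)$ of $Y_t$ vanishes when $\tau_{ij}>t$;
- block row $i$ of $Y_t$ depends only on the entries of $\xi$ in $I(i,t)$.

**Corollary 1.** *Suppose that (4) holds and $D_i=\{0\}$ for all $i$. An admissible controller achieving (6) exists if and only if there are $T$, $c>0$, $\rho\in(0,1)$ and $Y\in\Xi_T$ such that, for all $\xi$ and all $t<T$,*
$$X_0=I,\qquad X_{t+1}=A_tX_t+B_tY_t,$$
$$\begin{bmatrix}cI&X_t^\top&Y_t^\top\\X_t&cI&0\\Y_t&0&cI\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\rho I&X_T^\top\\X_T&\rho I\end{bmatrix}\succeq0.\tag{11}$$
*The supremum of achievable rates $\lambda$ equals the supremum of $-T^{-1}\log\rho$. If $Df$ is bounded and uniformly continuous, then $Y$ and the controller can be chosen smooth.*

*Proof.* Suppose that (6) holds. Apply Theorem 1 with the norm $\sup_te^{\lambda t}|z(t)|$. Take as the columns of $X_t$ and $Y_t$ the responses $\Phi(z,e_b)(t)$ to the $n$ unit initial conditions. Adaptedness and $\Phi(z,0)=0$ give $Y\in\Xi_T$. Then (11) holds with $c=\sqrt n\,C$ and $\rho=\sqrt n\,Ce^{-\lambda T}$. As $T\to\infty$, we have $-T^{-1}\log\rho\to\lambda$.

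Conversely, set $Y_T=0$ and $\Phi(z,v)(t)=(X_tv(0),Y_tv(0))$ for $t\le T$. Apply Theorem 1 with $\gamma=1$ and the norm
$$\max\Big\{\max_{t<T}|z(t)|/c,\ |z(T)|/\rho\Big\}.$$
The resulting controller bounds the error by $c$ times the initial error, and reduces the state error by the factor $\rho$ at time $T$. Restarting it every $T$ steps gives (6) with $\lambda=-T^{-1}\log\rho$ and $C=c/\rho$.

For smoothness, choose a smooth compactly supported $\beta\ge0$ whose integer translates sum to one. Replace $Y(\xi)$ by
$$\sum_{\hat\xi}\Big(\prod_b\beta\big((\xi_b-\hat\xi_b)/h\big)\Big)Y(\hat\xi),$$
where $\hat\xi$ ranges over the grid of spacing $h$. This function is smooth and bounded. It lies in $\Xi_T$, because the factors for variables that a row does not use sum to one.

The matrices $A_t,B_t$ are bounded and uniformly continuous in $\xi$. So the new $X_t$ differs from the corresponding average of the $X_t(\hat\xi)$ by $o(1)$, uniformly as $h\to0$. Hence (11) persists with an arbitrarily small increase in $c$ and $\rho$.

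With $\Delta=x(0)-x^\star(0)$, now solve
$$\frac{d}{ds}u^s(t)=Y_t\big(x^\star(0)+s\Delta,\ u^s\big)\Delta,\qquad u^0=u^\star,\qquad t<T,\tag{12}$$
and apply $u=u^1$. This input is smooth in the data. By Lemma 1, the equations indexed by $I(i,t)$ form a closed subsystem, so the controller is admissible. The corresponding states satisfy $\frac d{ds}x^s(t)=X_t\Delta$, and integration over $s\in[0,1]$ gives the required bounds. ∎

**Remark 2.** Equation (12) takes the place of the geodesic integral in [1]. Suppose that a bounded admissible differential gain makes (7) contract in some uniformly bounded metric. Then (b) holds, whether or not the metric is separable. Under (4), separability is therefore unnecessary once memory is allowed.

### A. Necessity of the Condition on Communication

**Theorem 2.** *Fix $\mathscr G_p$ and delays satisfying (2). Statements (a) and (b) of Theorem 1 are equivalent for all plants on $\mathscr G_p$ and all signal norms if and only if (4) holds. If (4) fails, the ratio of the optimal gains in (a) and (b) is unbounded, even over smooth plants with bounded Jacobians.*

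*Proof.* It remains to treat the case in which (4) fails. Then there are $i$ and $(k,j)\in\mathscr E_p$ with $\tau:=\tau_{ij}<\infty$ and $\tau_{ik}\ge\tau+2$. In particular, $k\notin\{i,j\}$.

Give node $k$ the scalar states $b_0,\dots,b_{\tau+1}$, and node $j$ the state $y\in\mathbb R^2$. Writing $^+$ for the next value, set
$$b_0^+=0,\qquad b_{l+1}^+=b_l,\qquad y^+=(\cos b_0,\ \sin b_0).$$
The other nodes have zero dynamics, and all the subspaces $D_i$ are $\{0\}$. The only input is a scalar $u$ at node $i$, which enters only the norm. For $K>0$, let
$$\|z\|=\|z\|_1+K\sum_t|u(t)-b_{\tau+1}(t)|,\qquad\|w\|=\|w\|_1+K\sum_t\sum_{l\ge1}|w_{b_l}(t)|.$$

At time $\tau+1$, node $i$ knows $y(1)$ and its variation. The differential controller applies
$$\delta_u(\tau+1)=y_1(1)\delta_{y_2}(1)-y_2(1)\delta_{y_1}(1)=\delta_{b_0}(0),$$
and zero at all other times. A unit variation of $b_0(0)$ costs at most $\tau+5$. A unit variation of $b_l(0)$ with $l\ge1$ costs at most $\tau+1+K$. Thus (b) holds with $\gamma=\tau+5$.

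Now take the target with $x^\star(0)=0$ and $u^\star=0$. Let the initial state differ from it only by $b_0(0)=2\pi$. Then $y=y^\star$, and at time $\tau+1$ node $i$ has received nothing from node $k$. Its data are the same as when $w=w^\star$, so any controller with finite gain applies $u(\tau+1)=0$. Since $b_{\tau+1}(\tau+1)=2\pi$, its gain is at least $K$. ∎

## IV. Scalable Design of Distributed Controllers

We now reduce (9) to finite problems. Throughout this section, (4) holds, $D_i=\mathbb R^{n_i}$ for all $i$, and both norms are $\|\cdot\|_p$. Every signal $z$ is then a trajectory, and (5) bounds the tracking error even for targets that violate the undisturbed dynamics.

Let $\gamma_T$ be the optimal gain on the horizon $\{0,\dots,T-1\}$, and $\gamma_\infty$ the optimal gain on the infinite horizon. Both are at least one.

**Lemma 3.** *Let $\Psi$ be adapted, and let $G(z,v)=F'(z)\Psi(z,v)$ have the form (8). Suppose that $\eta\gamma<1$ and*
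$$\|\Psi(z,v)\|\le\gamma\|v\|,\qquad\|G(z,v)-v\|\le\eta\gamma\|v\|.$$
*Then (9) is feasible with gain $(1/\gamma-\eta)^{-1}$.*

*Proof.* By Lemma 2, the solution $\hat v$ of $G(z,\hat v)=v$ is adapted. Causality gives $\|P_t\hat v\|\le\|P_tv\|+\eta\gamma\|P_t\hat v\|$, so $\|\hat v\|\le\|v\|/(1-\eta\gamma)$. Take $\Phi(z,v)=\Psi(z,\hat v)$. ∎

### A. Finite Horizons

The next proof uses overlapping windows, as in the localization of lower norms of band operators [24].

**Theorem 3.** *For every $T\ge1$ and $1\le p\le\infty$,*
$$\frac1{\gamma_T}-\frac2{T+1}\le\frac1{\gamma_\infty}\le\frac1{\gamma_T}.\tag{13}$$
*In particular, $\gamma_\infty$ is finite if and only if $\gamma_T<(T+1)/2$ for some $T$.*

*Proof.* Truncation gives $\gamma_T\le\gamma_\infty$. For the other inequality we may assume $\gamma_T<(T+1)/2$, which forces $T\ge2$.

Let $q$ be the exponent conjugate to $p$. Put $h=1/\|(1,\dots,T)\|_q$ and $\alpha_s=h(T-s)$ for $0\le s\le T$. By the equality case of Hölder's inequality, there are $\phi_0,\dots,\phi_{T-1}\ge0$ with $\|\phi\|_p=1$ and $\sum_s\alpha_s\phi_s=1$. The power mean inequality gives $hT^{1/q}\le2/(T+1)$.

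Extend $z$ and $v$ by zero to negative times. For each $k>-T$, apply an optimal horizon-$T$ response on the window $\{k,\dots,k+T-1\}$ to the disturbance $\phi_{t-k}v(t)$. Call the result $\delta^k$. It is adapted, and it vanishes at negative times by (10). Since $\|\phi\|_p=1$, the sequence $(\|\delta^k\|)_k$ has $\ell^p$ norm at most $\gamma_T\|v\|$. Hölder's inequality therefore gives, for any coefficients $c_s$,
$$\Big\|\,t\mapsto\sum_{s=0}^{T-1}c_s\delta^{t-s}(t)\Big\|\le\|c\|_q\,\gamma_T\|v\|.\tag{14}$$

Define
$$\Psi(z,v)(t)=\sum_{s=0}^{T-1}\alpha_{s+1}\delta^{t-s}(t).$$
By (14), $\|\Psi\|\le\gamma_T\|v\|$. For $1\le s<T$, we have
$$J_{t-1}\delta^{t-s}(t-1)=\delta_x^{t-s}(t)-\phi_sv(t),$$
and the right side is zero for $s=0$. Since $\alpha_T=0$, it follows that
$$J_{t-1}\Psi(t-1)=\sum_{s=0}^{T-1}\alpha_s\delta_x^{t-s}(t)-v(t).$$
Subtracting this from $\Psi_x(t)$ gives
$$\big(F'(z)\Psi\big)(t)=v(t)-h\sum_{s=0}^{T-1}\delta_x^{t-s}(t).$$

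By (14), the last term has norm at most $\frac2{T+1}\gamma_T\|v\|$. The right side has the form (8), with $\theta=1-h\sum_s\phi_s\ge1-2/(T+1)>0$. Lemma 3 gives (13). The last claim follows from (13) and $\gamma_T\le\gamma_\infty$. ∎

The error in (13) does not depend on the plant, the graphs or $N$. It is sharp up to a factor of two: for $x^+=x+w$ and $p=\infty$, we have $\gamma_T=T$ and $\gamma_\infty=\infty$.

### B. Finite Convex Programs

**Definition 4.** The plant is *quantizable* if, for every $\eta>0$, there is a map $Q$ with finite range, acting separately on each $x_i$ and each $u_i$, such that
$$\|Df(x,u)-Df(Q(x,u))\|_{p\to p}\le\eta\qquad\text{for all }x,u.$$
In statements about algorithms, the range of $Q$ and the values of $Df$ on it must be computable from $\eta$ and the description of the plant.

For example, $f$ may be a linear map plus a $C^1$ function that is periodic or saturating in each scalar variable. Here saturating means independent of that variable beyond some threshold on each side. This covers sinusoidal coupling and smooth saturations.

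Fix $T$, $\eta$ and an integer $M\ge1$. Consider (9) on the horizon $\{0,\dots,T-1\}$, restricted as follows:

- $z$ takes its values in the range of $Q$;
- $v$ has integer entries in $[-M,M]$.

Adaptedness becomes a list of equalities between finitely many variables. The result is a linear program for $p\in\{1,\infty\}$, and a second-order cone program for $p=2$. Let $g$ be its value.

**Theorem 4.** *Let the plant be quantizable and $p\in\{1,2,\infty\}$. Given $T$, $\eta$ and $\varepsilon>0$, one can compute $M$ such that*
$$\frac1g-\frac2{T+1}-\eta-\varepsilon\le\frac1{\gamma_\infty}\le\frac1g.\tag{15}$$
*Hence $1/\gamma_\infty$ can be computed to any accuracy.*

*Proof.* Let $\hat\gamma$ be the value of the problem in which $z$ is restricted but $v$ is not. Then $1\le g\le\hat\gamma\le\gamma_T$.

If $\hat\Phi$ attains $\hat\gamma$, apply Lemma 3 to $\Psi(z,v)=\hat\Phi(Qz,v)$. Its residual is $(F'(z)-F'(Qz))\Psi$, which has norm at most $\eta\|\Psi\|$. Thus
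$$1/\gamma_T\ge1/\hat\gamma-\eta.\tag{16}$$
By Theorem 3, it now suffices to show that $\hat\gamma\le(1+\varepsilon)g$ for large $M$.

Let $\Phi$ solve the finite program, and let $d$ be the number of scalar entries of a trajectory on this horizon. For real $v$ with entries in $[-M,M]$, round the entries independently to adjacent integers, without bias. Let $\bar\Phi(z,v)$ be the expected response. It is adapted and continuous in $v$, and
$$F'(z)\bar\Phi=v,\qquad\|\bar\Phi\|\le g(\|v\|+d).$$

To remove the additive term, each node averages over scales, using only what it knows. Let $\ell>0$ and $M\ge e^{2\ell}$. For an input event $a$, let $v^a$ be $v$ set to zero outside ${\downarrow}a$, and put $r_a=\|v^a\|$. Define
$$\psi_a(s)=e^{-s}\bar\Phi_a(z,e^sv^a),\qquad\delta_a=\frac1\ell\int_{\ell-\log r_a}^{2\ell-\log r_a}\psi_a(s)\,ds.$$
If $r_a=0$, then $\psi_a=0$ and we put $\delta_a=0$. Define $\delta_x$ by (7). The map $(z,v)\mapsto\delta$ is adapted, and it is positively homogeneous in $v$. We may therefore assume $\|v\|=1$.

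Compare $\delta$ with
$$\tilde\delta=\frac1\ell\int_\ell^{2\ell}e^{-s}\bar\Phi(z,e^sv)\,ds.$$
This signal solves (7) and has norm at most $g(1+de^{-\ell})$. Both $\delta_a$ and $\tilde\delta_a$ are averages of $\psi_a$ over intervals in $[\ell,\infty)$, where $|\psi_a|\le g(r_a+de^{-\ell})$. The symmetric difference of these intervals has length at most $2\min\{\ell,\log(1/r_a)\}$. Since $r\log(1/r)\le1/2$,
$$|\delta_a-\tilde\delta_a|\le g\,(1/\ell+2de^{-\ell}).$$

Let $\Lambda$ bound the open-loop maps $\delta_u\mapsto\delta$ of (7), with $v=0$, over the finitely many $z$. Then
$$\hat\gamma\le g\big(1+de^{-\ell}+\Lambda d(1/\ell+2de^{-\ell})\big).$$
Both $d$ and $\Lambda$ are computable, so a suitable $\ell$ and $M$ are computable too. ∎

These programs grow exponentially with $N$ and $T$. For the $\ell^1$ gain, the exponential dependence on $N$ disappears, and no chordality assumption is needed.

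**Corollary 2.** *Let $p=1$, and consider a family of quantizable networks with delays (3) satisfying (4). Suppose that the degrees of both graphs and the node dimensions are uniformly bounded. Suppose also that, for each $\eta$, the number of quantization levels per node is uniformly bounded. Then $1/\gamma_\infty$ is determined to within $2/(T+1)+\eta$ by $n=O(N)$ independent linear programs whose sizes do not depend on $N$.*

*Proof.* Let $e_b$ be a unit initial condition at node $j$. Let $g_b$ be the least value of $\max_z\|\Phi^b(z)\|_1$, with $z$ quantized, subject to three constraints:

- $F'(z)\Phi^b(z)=e_b$;
- $\Phi^b$ is adapted;
- $\Phi^b$ vanishes at events whose past does not contain $\mathsf x(j,0)$.

We claim that $\hat\gamma=\max_bg_b$. The choice $\Phi^b(z)=\hat\Phi(z,e_b)$ gives $g_b\le\hat\gamma$. Conversely, multiply time-shifted and truncated copies of the $\Phi^b$ by the entries of $v$, and add them. The sum is adapted by the third constraint. Its $\ell^1$ gain is at most $\max_bg_b$ by the triangle inequality.

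By Lemma 1, $\Phi^b$ is supported on nodes $i$ with $\tau_{ij}<T$, and these lie within $T$ hops of $j$. The nontrivial constraints involve only their Jacobian rows. Those rows depend only on these nodes and their physical neighbours. Freezing all other entries of $z$ at fixed quantized values preserves feasibility and does not increase the cost. Each program therefore has bounded size. Now apply (13) and (16). ∎

### C. Online Computation

The ultrafilter in Theorem 1 is not needed in an implementation when the disturbance mismatch is bounded.

**Proposition 1.** *Let $\Phi$ solve (9), and let $\eta<1/\gamma$. Suppose that $Df$ varies by at most $\eta$ between points at distance at most $r$. Put $\gamma'=(1/\gamma-\eta)^{-1}$, fix $R>0$, and choose an integer $\nu\ge\gamma'R/r$. Define $z^0=z^\star$ and $z^{k+1}=z^k+\Phi(z^k,v^k)$, where $v^k$ solves*
$$F\big(z^k+\Phi(z^k,v^k)\big)-F(z^k)=(w-w^\star)/\nu.\tag{17}$$
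*Then $z^\nu$ is the closed-loop trajectory of an admissible controller. It satisfies (5) with gain $\gamma'$ whenever $\|w-w^\star\|\le R$.*

*Proof.* The left side of (17) has the form (8) with $\theta=1$. So $v^k$ is adapted and is found by forward recursion. Also $F(z^\nu)=w$, and Lemmas 1 and 2 give the controller.

Put $\Delta=\Phi(z^k,v^k)$ and $\mu=\|w-w^\star\|/\nu$. Suppose inductively that $\|P_{t-1}\Delta\|\le\gamma'\mu\le r$. The Taylor remainder in (17), up to time $t$, then has norm at most $\eta\gamma'\mu$. Hence
$$\|P_t\Delta\|\le\gamma\|P_tv^k\|\le\gamma(1+\eta\gamma')\mu=\gamma'\mu.$$
Summing over the $\nu$ links of the chain proves the bound. ∎

## V. Illustrative Examples

### A. A Link That Is One Sample Too Slow

Condition (4) requires $\tau_{ik}\le1$ on each physical link $(k,i)$. One more sample of delay can rule out every finite gain.

**Proposition 2.** *Suppose that $(k,i)\in\mathscr E_p$ and $\tau_{ik}\ge2$. There is a smooth plant with bounded Jacobian for which a fully decentralized linear differential controller has finite $\ell^2$ gain, but no admissible controller has finite universal $\ell^2$ gain.*

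*Proof.* Let $\sigma$ be smooth, equal to zero near the origin and equal to one outside $(-1,1)$. Node $k$ has states $a,b$, and node $i$ has states $y,q,e$ and input $u$:
$$a^+=w_a^+,\qquad b^+=a,\qquad y^+=\sigma'(e)\sin a,\qquad q^+=e,\qquad e^+=\sigma(q)\sin b+u.$$
Only $a$ is disturbed after time zero. The other nodes have zero dynamics and no inputs.

Every trajectory satisfies $y=\sigma'(q)\sin b$ for $t\ge1$. Apply $\delta_u(0)=0$, and $\delta_u=-y\,\delta_q$ thereafter. Then $\delta_e^+=\sigma(q)\cos b\;\delta_b$ for $t\ge1$. The differential closed loop is a finite cascade with bounded coefficients, so its gain is finite.

Now take a target with $u^\star=0$ and $y^\star=q^\star=e^\star=0$. This is a trajectory for every disturbance sequence $w_a^\star$. Let $w=w^\star$, except that $e(0)=1$.

Suppose that $|e(t)|\ge1$. Then $y(t+1)=0$, so nothing that node $i$ knows at time $t+1$ depends on $a(t)$. Moreover,
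$$e(t+2)=\sin a(t)+u(t+1).$$
One of the choices $a(t)=\pm\pi/2$ gives $|e(t+2)|\ge1$. Making this choice at every even time yields $\|z-z^\star\|_2=\infty$, while $\|w-w^\star\|_2=1$. ∎

With two nodes, $\tau_{ik}=2$ and no link in the reverse direction, the pattern is quadratically invariant [6]. Indeed, an input at node $k$ needs two samples to reach $x_i$. The nonlinear threshold is thus stricter than the linear one.

### B. A Single Target

Tracking one target might seem easier than tracking all of them. For synthesis, the opposite is true. Suppose that $f(0)=0$ and that disturbances act on every state. Let $\gamma^0$ be the infimum of the gains $\|z\|_\infty\le\gamma\|w\|_\infty$ achievable by admissible controllers for the target $z^\star=0$ alone.

**Theorem 5.** *Let $N=3$, and let $\mathscr G_c=\mathscr G_p$ have the edges $(1,3)$, $(2,3)$ and self-loops. No algorithm approximates $\gamma^0$ within any fixed factor for all quantizable plants on this graph. This holds even if $\gamma^0$ is known to be finite.*

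Condition (4) holds here, so Theorem 4 computes the reciprocal of the universal gain for the same plants. The proof adapts the two-process argument of Pnueli and Rosner [25]. We use Berger's theorem [26] that it is undecidable whether a finite set of Wang tiles can tile the plane. By compactness, a set that cannot tile the plane fails to tile some finite square.

*Proof.* Fix tiles $1,\dots,r$ and an integer $L\ge1$.

*Questions and answers.* Nodes $i=1,2$ have states $q_i,y_i$, with $q_i^+=0$ and $y_i^+=u_i$ before disturbances are added. The disturbance on $q_i$ spells a word in the letters $\#,\mathsf S,\mathsf A,\mathsf B$, coded by $1,2,3,4$. The word $\mathsf S\mathsf A^m\mathsf B^n$, with $m,n\ge1$, asks for the tile at position $(m,n)$. The next value of $y_i$ is the answer.

There is a finite automaton that reads the two streams together and accepts exactly the following inputs. It reads two questions that end at the same time, with the shorter one padded by a leading $\#$. The second position equals the first, or is one step to its right or above it. It then reads two tiles that are unequal or mismatched, respectively. The pairs of questions are described by the regular expressions
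$$(\mathsf S,\mathsf S)(\mathsf A,\mathsf A)^+(\mathsf B,\mathsf B)^+,$$
$$(\#,\mathsf S)(\mathsf S,\mathsf A)(\mathsf A,\mathsf A)^+(\mathsf B,\mathsf B)^+,$$
$$(\#,\mathsf S)(\mathsf S,\mathsf A)(\mathsf A,\mathsf A)^*(\mathsf A,\mathsf B)(\mathsf B,\mathsf B)^+.$$
We take the automaton to have one accepting state, and no transitions into its initial state.

*The plant.* We use $C^1$ piecewise-polynomial saturating *detectors* with values in $[0,1]$.

- The detector of a letter equals one at its code, and vanishes at distance at least $1/3$ from it.
- Tile $k$ has code $4Lk$. At every real number some tile detector equals one. Within distance $L$ of a tile's code, only that tile's detector is nonzero.
- The function $\chi(c)$ equals zero for $c\le L$, and one for $c\ge2L$.

Node 3 has no input. It has a state $c_s$ for each non-initial automaton state $s$, and an alarm state $e$. Before disturbances are added,
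$$c_s^+=2L\sum_{s'\to s}\chi(c_{s'})\,g_{s'\to s}(q,y),\qquad e^+=K\chi(c_{\rm accept}).$$
The sum runs over the transitions into $s$, and $g_{s'\to s}$ is the product of the two detectors for that transition's label. For the initial state, $\chi(c_{s'})$ is replaced by one. This plant is quantizable, and $f(0)=0$.

Let $E$ be the number of transitions. Put $C_0=4Lr+2LE$ and $K=L(1+2C_0)$. With $u=0$, we have $x=w$ when $\|w\|_\infty\le1/2$, and $x-w$ is always bounded by $\max\{C_0,K\}$. Thus $\gamma^0$ is finite.

*If there is no tiling.* Fix any admissible controller and a square that cannot be tiled. Pad all its questions with $\#$, so that they start at time zero and end at a common time. Use no other disturbance.

Each of nodes 1 and 2 sees only its own question. Decoding its answer by a detector equal to one therefore assigns a tile to each position. If no pair of questions led to acceptance, the two assignments would agree and would tile the square. So some pair is accepted. Along the accepting run, each visited $c_s$ is at least $2L$, and the alarm reaches $K$. Since $\|w\|_\infty\le4$, we get $\gamma^0\ge K/4$.

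*If there is a tiling.* Each node applies the code of the correct tile whenever its latest detected letters form a question. Otherwise it applies zero. All inputs, and all states except $e$, are then bounded by $C_0+\|w\|_\infty$.

If $\|w\|_\infty\le1/2$, no letter is detected, so $u=0$ and $x=w$. If $\|w\|_\infty\le L$, then $c_s>L$ requires a positive transition term at the previous step. By induction, it requires a run of the automaton along which all detectors are positive. Such a run cannot accept, since the answers are correct and are read correctly. Hence $\chi(c_{\rm accept})=0$ in this range. Finally, if $\|w\|_\infty>L$, the alarm is at most $K+\|w\|_\infty$. Together, the three cases give
$$\gamma^0\le1+2C_0+K/L=2K/L.$$

The two bounds on $\gamma^0$ differ by the factor $L/8$, and $L$ is arbitrary. An approximation algorithm would therefore decide the tiling problem. ∎

## VI. Conclusions

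For discrete-time nonlinear networks under state feedback with memory, distributed tracking of all trajectories is an exactly convex problem when communication keeps pace with the dynamics. That condition is precisely what makes differential and nonlinear design agree for all plants and norms, and under it a separable metric is unnecessary. With disturbances on every state and a quantizable Jacobian, finite convex programs approach the optimum. They split into local problems for the $\ell^1$ gain on bounded-degree networks. Their size can still be exponential in the horizon, and finding compact parameterizations of the responses is the main remaining computational problem.
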